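\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\mst}{mst}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Constant-Factor Approximation for Balanced Clustering\\ via Dendrogram Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster is convincing when it is small compared with its distance to the rest of the data. Caraballo, D\'iaz-B\'a\~nez and Kroher proposed to partition a dataset into $k$ clusters so that the largest of these ratios is minimum, and they solved the problem when a cluster is measured by the bottleneck edge of its spanning tree. We treat the measures that motivate the problem. For the diameter, the radius, the spanning tree length and the tour length, with or without loads on the points, we give a polynomial-time constant-factor approximation that works in every metric space and returns exactly $k$ clusters. All these cases follow from one reduction to a packing problem in which separation plays no role. For the variance no such algorithm exists unless $\mathrm{P}=\mathrm{NP}$: the min-max ratio of standard deviation to separation is NP-hard to approximate within $n^{1/6-\varepsilon}$, even for $n$ points in $\mathbb{R}^3$.
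\end{abstract}

\section{Introduction}

A clustering should consist of groups that are compact and far from each other. Datasets often contain groups at very different scales, so it is natural to judge each group on its own: a wide cluster is acceptable if the empty space around it is also wide. Caraballo, D\'iaz-B\'a\~nez and Kroher \cite{CDK} turned this idea into a min-max problem. Their stated aim is to balance, among the clusters, the ratio of the inner variance to the distance from the remaining data. They represent the variance by the bottleneck edge of a spanning tree of the cluster, and they find an optimal $k$-clustering for that measure in $O(k^2n^3)$ time.

A single edge says little about the size of a cluster, and the applications described in \cite{CDK} depend on the size. In \textbf{sensor networks} the relevant quantity is the distance to a command node, that is, the radius. In \textbf{multi-robot monitoring} it is the length of a tour through the cluster, together with the work required at its points. For these quantities, a clustering that is optimal for the bottleneck edge can be worse than the best one by a factor $\Omega(n)$ (Remark~\ref{examples}).

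Here we determine, for each of these measures, whether the min-max ratio can be approximated within a constant.
\begin{itemize}
\item It can for the diameter, the radius, the spanning tree length and the tour length, also when a load is added for each point (Corollary~\ref{main-corollary}). The algorithm is deterministic, the metric is arbitrary, $k$ is part of the input, and exactly $k$ clusters are returned. The underlying result, Theorem~\ref{main-theorem}, holds for every measure that satisfies three simple axioms and admits an approximate packing routine at one fixed scale.
\item It cannot for the variance, unless $\mathrm{P}=\mathrm{NP}$. For the ratio of standard deviation to separation we obtain a factor $O(\sqrt n)$, and we prove that a factor $n^{1/6-\varepsilon}$ is NP-hard in $\mathbb{R}^3$ (Theorem~\ref{variance}).
\end{itemize}
Our constants are large, of the order of $10^8$, and we have preferred short proofs to smaller values. The best constants and the best exponent remain open.

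\subsection{Related work}

Ratios of cohesion to separation have served to evaluate clusterings since the indices of Dunn \cite{Dunn} and of Davies and Bouldin \cite{DB}. Besides \cite{CDK}, the closest optimization result is due to Wang and Chen \cite{WC}. They compare the largest diameter with the smallest separation, prove NP-hardness for $k\geq3$, and give a $2$-approximation. In their objective all clusters share one scale. Once it is guessed, the problem reduces to min-max diameter clustering \cite{Gon,HS}. In our problem each cluster has its own scale, and there are $k$ scales to choose.

For the diameter, our objective asks for a partition in which every two clusters form a well-separated pair \cite{CK}, with the best separation constant. Har-Peled and Rogge \cite{HR} study this notion and give worst-case bounds on the cardinality of $k$ such clusters, which need not cover the data. We know of no earlier approximation guarantee for the partition problem.

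We use several known ideas. Dynamic programming over the prunings of the single-linkage tree appears in \cite{BBV,ABS}. Cutting a walk around a tree into short pieces is standard in min-max routing and tree cover \cite{FHK,Even}. Serving the most demanding item first is the basis of algorithms for weighted centers \cite{Ple} and for bin packing with fragile objects \cite{BLS}. Our main task is to control the exact number of clusters, which is done in Theorem~\ref{dichotomy} and Lemmas~\ref{halve} and~\ref{sweep}.

\section{Problem statement}

Let $(V,d)$ be a metric space with $n$ points and let $2\leq k\leq n$. A \emph{$k$-clustering} is a partition of $V$ into exactly $k$ nonempty sets. We write $d(X,Y)$ for the least distance between a point of $X$ and a point of $Y$. The \emph{separation} of $X$ is $\sep(X)=d(X,V\setminus X)$, with $\sep(V)=\infty$. Given a nonnegative function $f$ on the nonempty subsets of $V$, we consider the problem
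\begin{equation}\label{problem}
\begin{array}{rl}
\min & \displaystyle\Phi_f(\mathcal{C})=\max_{C\in\mathcal{C}}\frac{f(C)}{\sep(C)}\\[2ex]
\textnormal{subject to:} & \mathcal{C}\textnormal{ is a $k$-clustering of }V,
\end{array}
\end{equation}
and denote its value by $\OPT$. If similarities are inversely proportional to distances, the measure of \cite{CDK} corresponds to the longest edge of a minimum spanning tree of $C$, apart from a convention for singletons.

\begin{remark}\label{examples}
\textnormal{Consider $f=\diam$ on the real line.}

\textnormal{(a) Take $n=2k$ points whose consecutive gaps increase strictly and lie in $[1,2]$. By \cite[Lemma~1]{CDK}, the optimum for the bottleneck edge is at most $1$. A cluster with two or more points meets this bound only if it is an initial segment. Hence that optimum consists of an initial segment and $k-1$ singletons, and it has $\Phi_f\geq n/4$. Consecutive pairs give $\Phi_f\leq2$.}

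\textnormal{(b) Take $V=\{1,\dots,m\}\cup\{m^2,m^3,\dots,m^{m+1}\}$ with $m\geq3$. For $k=m+1$ we have $\OPT\leq1/m$, and for $k=m+j$ we have $\OPT\leq m/j$. However, $\OPT\geq m/2-1$ for $k=m+2$. Indeed, a cluster that contains one of the $m$ far points and is neither a singleton nor an initial segment has ratio at least $m-1$. Without such a cluster, $\{1,\dots,m\}$ must be divided into two clusters. Thus an approximately correct number of clusters says little about Problem~\eqref{problem}.}
\end{remark}

We call $f$ an \emph{extent measure} if
\begin{enumerate}[(E1)]
\item $f(X)\geq\diam(X)$;
\item $f(X)\leq2f(Y)$ whenever $X\subseteq Y$;
\item $f(X\cup Y)\leq f(X)+f(Y)+d(X,Y)$ whenever $X$ and $Y$ are disjoint.
\end{enumerate}
The diameter is an extent measure. So is the length $\mst(X)$ of a minimum spanning tree of $X$, where (E2) follows by shortcutting a walk around the tree of $Y$. If $f$ is an extent measure and $\omega(X)=\sum_{x\in X}\omega(x)$ for some loads $\omega(x)\geq0$, then $f+\omega$ is one too. In the algorithm we assume that the distances and the values of $f$ are rational and computable in polynomial time.

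Fix an order of the pairs of points by nondecreasing distance, and let $T$ be the minimum spanning tree built by Kruskal's algorithm in this order. A \emph{block} is a set that is a component at some moment of the execution. The blocks form a binary tree under inclusion, the \emph{dendrogram}. For a block $U$ with $|U|>1$, let $h(U)$ be the length of the edge that creates it.

For any tree $F$ with edge lengths, $w(F)$ denotes its total length and $F_t$ the forest formed by its edges of length at most $t$. A \emph{$t$-component} of $F$ is a component of $F_t$ with at least one edge. The following facts are immediate from Kruskal's rule.
\begin{enumerate}[(B1)]
\item A block $U$ with $|U|>1$ spans a subtree of $T$ whose edges have length at most $h(U)$, and $h(U)\leq\sep(U)$. Both children of $U$ have separation $h(U)$.
\item The vertex set of a $t$-component of $T$ is a block with separation greater than $t$. Every block with separation at most $t$ is strictly contained in such a set.
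\end{enumerate}

Finally, let $a,b\geq1$ be constants. An \emph{$(a,b)$-packing routine} for $f$ is a polynomial-time algorithm with the following behavior. It receives $L>0$ and disjoint blocks $B_1,\dots,B_m$ with $f(B_i)\leq L$. Let $N$ be the least number of subsets of $V$ of extent at most $L$ that cover $\bigcup_iB_i$. The routine distributes the blocks into at most $aN$ groups, and the union of each group has extent at most $bL$. Nothing is required of the separation of the groups. Section~\ref{sec:packing} gives such routines for the measures above.

\section{Properties of the optimal clustering}

In this section and the next, $f$ is an extent measure with an $(a,b)$-packing routine. We first dispose of the instances whose optimum is small.

\begin{lemma}\label{small}
One can compute in polynomial time a $k$-clustering $\mathcal{C}_0$ that is optimal whenever $\OPT<1$.
\end{lemma}
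\begin{proof}
If $f(C)<\sep(C)$, then by (E1) all pairs inside $C$ are processed before any pair leaving $C$, so $C$ is a block. It is therefore enough to find the best partition of $V$ into $k$ blocks. Let $D(U,l)$ be the best value of a partition of a block $U$ into $l$ blocks, or $\infty$ if there is none. Then $D(U,1)=f(U)/\sep(U)$. If $l>1$ and $U$ has children $U_1,U_2$, then $D(U,l)=\min_{0<x<l}\max\{D(U_1,x),D(U_2,l-x)\}$.
\end{proof}

For larger values of $\OPT$ the clusters need not be blocks, nor even be connected in $T$. We will repeatedly merge sets along a tree, as follows.

\begin{lemma}\label{tree}
Let $\gamma\geq1$, and let $F$ be a tree with at least one edge whose nodes are disjoint sets $X\subseteq V$ with $f(X)\leq\gamma\sep(X)$. Suppose that each edge $XY$ has length at least $d(X,Y)$.
\begin{enumerate}[(i)]
\item The union of the nodes has extent at most $3\gamma\,w(F)$.
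\item If no edge is longer than $\lambda$, then the nodes can be distributed into at most $1+2w(F)/\lambda$ groups so that every nonempty subset of the union of a group has extent at most $6\gamma\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (E3), the union has extent at most $w(F)+\sum_Xf(X)$. Each $f(X)$ is at most $\gamma$ times the length of any edge at $X$, and an edge has two ends. Hence the total is at most $(2\gamma+1)w(F)$, which proves (i).

For (ii), take a closed walk that traverses each edge twice. Let $p(X)\leq2w(F)$ be the length walked before the first visit to $X$, and group the nodes by the value of $\lfloor p(X)/\lambda\rfloor$. Every group lies in a subtree with at least one edge and with length at most $\lambda$: use the corresponding part of the walk, or one incident edge if the group is a single node. Now apply (i) to this subtree, and then (E2).
\end{proof}

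From now on, fix an optimal clustering $\mathcal{C}^*$ and a number $\alpha\geq\max\{1,\OPT\}$, and set
$$q=8a+2,\qquad\beta=6q\alpha.$$
A block is \emph{split} if it is not contained in one cluster of $\mathcal{C}^*$. This notion is used only in the analysis. A block $U$ is \emph{good} if $f(U)\leq\beta\sep(U)$, and \emph{bad} otherwise. In particular, $V$ is good.

For a good block $A$, let $\Pi(A)$ be the family of maximal good blocks strictly contained in $A$, and let $W(A)=|\Pi(A)|$. We say that $A$ is \emph{divisible} if $\Pi(A)$ covers $A$. (With loads, a singleton may be bad, so this is not automatic.) A family $\mathcal{D}$ of divisible blocks is \emph{closed} if every good block that contains a member of $\mathcal{D}$ belongs to $\mathcal{D}$. Given a closed family, start from $\{V\}$ and replace each $A\in\mathcal{D}$ by $\Pi(A)$, from the largest to the smallest. The result is a partition $P(\mathcal{D})$ of $V$ into good blocks, called its \emph{pieces}, and
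\begin{equation}\label{count}
|P(\mathcal{D})|=1+\sum_{A\in\mathcal{D}}\bigl(W(A)-1\bigr).
\end{equation}
Let $\mathcal{D}_A$ be the family of all good blocks containing a good block $A$, including $A$ itself. If they are all divisible, we call $A$ \emph{reachable} and write $P_A=P(\mathcal{D}_A)$.

\begin{lemma}\label{split}
Let $A$ be good and split. Then $A$ is reachable. Moreover, every block that strictly contains a piece of $P_A$ is split, and it is bad unless it contains $A$.
\end{lemma}
\begin{proof}
We first show that a child $B$ of a split block $U$ is split or good. Suppose that $B\subseteq C\in\mathcal{C}^*$. Since $U\not\subseteq C$, some edge of the subtree spanned by $U$ leaves $C$. By (B1), $\sep(C)\leq h(U)=\sep(B)$. Hence $f(B)\leq2f(C)\leq2\alpha\sep(B)$, and $B$ is good.

Every $A'\in\mathcal{D}_A$ is split, because it contains $A$. A block $U\subsetneq A'$ that lies in no member of $\Pi(A')$ is bad. By the first paragraph and induction downwards from $A'$, every such $U$ is split. A singleton is never split, so $\Pi(A')$ covers $A'$. Thus $A$ is reachable.

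Finally, each piece of $P_A$ belongs to $\Pi(A')$ for some $A'\in\mathcal{D}_A$. A block that strictly contains this piece either contains $A'$, or is one of the bad split blocks just considered.
\end{proof}

Dividing a block can increase the number of pieces by a large amount, so we cannot expect to obtain exactly $k$ pieces. The next theorem shows that we can exceed $k$ in one of two controlled ways.

\begin{theorem}\label{dichotomy}
Let $\mathcal{D}_0$ be the family of reachable blocks $A$ with $|P_A|<k$. This family is closed, and:
\begin{enumerate}[(i)]
\item If $|P(\mathcal{D}_0)|<k$, then some piece $A$ of $P(\mathcal{D}_0)$ is split and satisfies $|P_A|\geq k$.
\item If $|P(\mathcal{D}_0)|\geq k$, then one can find in polynomial time a partition $P$ of $V$ into good blocks and two disjoint divisible blocks $A_1,A_2$ such that $\Pi(A_1)\cup\Pi(A_2)\subseteq P$ and
$$|P|-\bigl(W(A_i)-1\bigr)<k\leq|P|\qquad(i=1,2).$$
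\end{enumerate}
\end{theorem}
\begin{proof}
If a good block $A'$ contains $A\in\mathcal{D}_0$, then $\mathcal{D}_{A'}\subseteq\mathcal{D}_A$, and $A'\in\mathcal{D}_0$ by \eqref{count}. Hence $\mathcal{D}_0$ is closed.

In case (i) there are fewer pieces than optimal clusters, so some piece $A$ is split. By Lemma~\ref{split} it is reachable. Being a piece, it is not in $\mathcal{D}_0$, and therefore $|P_A|\geq k$.

In case (ii), start with $\mathcal{D}=\mathcal{D}_0$. Remove an inclusion-minimal member of $\mathcal{D}$ as long as some such removal preserves $|P(\mathcal{D})|\geq k$. The family stays closed, and it is nonempty at the end because $k\geq2$. If the final family had only one minimal member $A$, it would equal $\mathcal{D}_A$, contradicting $|P_A|<k$. So it has two minimal members $A_1,A_2$. They are disjoint, and all members of $\Pi(A_1)$ and $\Pi(A_2)$ are pieces of $P=P(\mathcal{D})$. Neither block can be removed, which gives the inequalities by \eqref{count}.
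\end{proof}

\section{The algorithm}

A \emph{grouping} of a family of disjoint blocks is a distribution of these blocks into groups. We say that it has \emph{cost} at most $\rho$ if every nonempty subfamily $G$ of a group satisfies
$$f\Bigl(\bigcup G\Bigr)\leq\rho\min_{B\in G}\sep(B).$$

\begin{lemma}\label{refine}
Let $P$ be a partition of $V$ into at least $k$ blocks. A grouping of $P$ with at most $k$ groups and cost at most $\rho$ yields a $k$-clustering $\mathcal{C}$ with $\Phi_f(\mathcal{C})\leq\rho$.
\end{lemma}
\begin{proof}
While there are fewer than $k$ groups, take a block out of a group with at least two blocks and make it a new group. Let $\mathcal{C}$ consist of the unions of the final groups, and note that $\sep(\bigcup G)\geq\min_{B\in G}\sep(B)$.
\end{proof}

It remains to bring the number of groups down to $k$. We use one operation for each case of Theorem~\ref{dichotomy}:
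\begin{itemize}
\item \textbf{Halve}: given a divisible block $A$, compute a grouping of $\Pi(A)$ with at most $(W(A)+1)/2$ groups.
\item \textbf{Sweep}: given a reachable block $A$, compute a grouping of $P_A$ that has fewer than $k$ groups whenever $A$ is split.
\end{itemize}

\subsection{\textbf{Halve}: computing a grouping of $\Pi(A)$}

Blocks at very different scales cannot share a group. However, all blocks strictly between $A$ and the members of $\Pi(A)$ are bad, and this prevents the scales from growing quickly.

\begin{lemma}\label{halve}
For a divisible block $A$, one can compute in polynomial time a grouping of $\Pi(A)$ with at most $(W(A)+1)/2$ groups and cost at most $2^{20}\beta$.
\end{lemma}
\begin{proof}
Write $W=W(A)$. In the subtree of $T$ spanned by $A$, contract each member of $\Pi(A)$. This gives a tree $F$ with $W-1$ edges, to which Lemma~\ref{tree} applies with $\gamma=\beta$. By (B1), the shortest edge at a node $B$ has length $\sep(B)$. We first prove that
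\begin{equation}\label{third}
w(K)>t/3\quad\text{for every $t$-component $K\neq F$ of $F$.}
\end{equation}
Let $U$ be the union of the nodes of $K$. Each of these nodes has separation at most $t$, so $U$ is connected in $T_t$ by (B1). Since $K\neq F$, some edge of $F$ is longer than $t$, and hence $\sep(A)\geq h(A)>t$. Therefore no edge of $T_t$ leaves $U$. By (B2), $U$ is a block with $\sep(U)>t$. It lies strictly between a member of $\Pi(A)$ and $A$, so it is bad. Lemma~\ref{tree}(i) now gives $\beta t<f(U)\leq3\beta\,w(K)$, which is \eqref{third}.

An edge of length $\ell$ contributes $\sum_{j:\,2^j\geq\ell}\ell/2^j\leq2$ to the sum $\sum_{j\in\mathbb{Z}}w(F_{2^j})/2^j$. Consequently, some residue class $J$ modulo $16$ satisfies
\begin{equation}\label{residue}
\sum_{j\in J}\frac{w(F_{2^j})}{2^j}\leq\frac{W-1}{8}.
\end{equation}
The operation tries all sixteen classes and keeps the grouping with the fewest groups. We analyze a class satisfying \eqref{residue}.

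Assign each $B\in\Pi(A)$ to the least $t=2^j$ with $j\in J$ and $\sep(B)\leq t$. Then $B$ is a node of a $t$-component, and $\sep(B)>t/2^{16}$. For each value $t$ that is used and each $t$-component $K$, apply Lemma~\ref{tree}(ii) with $\lambda=2t$, and keep in each group only the blocks assigned to $t$. The resulting grouping has cost at most $12\cdot2^{16}\beta<2^{20}\beta$.

A component $K$ produces at most $1+w(K)/t$ groups. If $K\neq F$, this is less than $4w(K)/t$ by \eqref{third}. The case $K=F$ occurs for at most one used value $t$, since then no block is assigned to a larger value. By \eqref{residue}, the number of groups is at most $1+4(W-1)/8=(W+1)/2$.
\end{proof}

\subsection{\textbf{Sweep}: computing a grouping of $P_A$}

The operation works in rounds until every piece of $P_A$ is in a group. At the start of a round, let $X(\tau)$ denote the union of the ungrouped pieces with separation at most $\tau$.
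\begin{enumerate}
\item Let $t=2^j$, where $j\in\mathbb{Z}$ is least such that $X(2^j)\neq\emptyset$.
\item If $f(X(\tau))\leq\beta t$ for some $\tau\geq t$, take the largest such set $X(\tau)$ and make its pieces one group.
\item Otherwise, group the pieces of $X(t)$ by the packing routine with $L=\beta t$.
\end{enumerate}
The call in Step~3 is valid because pieces are good. The value $t$ increases strictly from one round to the next, and there are at most $n$ rounds. The pieces grouped in a round have separation greater than $t/2$, and the union of each group has extent at most $b\beta t$. By (E2), the grouping has cost at most $4b\beta$.

To count the groups, assume for the rest of this subsection that $A$ is split. Let $T^*$ be a minimum spanning tree of the complete graph on $\mathcal{C}^*$ with lengths $d(C,C')$. It has $k-1$ edges, and Lemma~\ref{tree} applies to its $t$-components with $\gamma=\alpha$. We say that a $t$-component \emph{covers} the points of its clusters, and that it is \emph{long} if its length exceeds $qt$.

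\begin{claim}\label{cover}
For every $t>0$, the pieces of $P_A$ with separation at most $t$ are covered by the long $t$-components of $T^*$ together with at most one other $t$-component.
\end{claim}
\begin{proof}
By (B2), such a piece is strictly contained in the vertex set $U$ of a $t$-component of $T$, and $U$ is a block with $\sep(U)>t$. By Lemma~\ref{split}, $U$ meets at least two optimal clusters. Two clusters at distance at most $t$ are connected in $T^*_t$, since $T^*$ is a minimum spanning tree. Hence $U$ is covered by a single $t$-component $K$ of $T^*$.

If $U$ is bad, then (E2) and Lemma~\ref{tree}(i) give $6q\alpha t=\beta t<f(U)\leq6\alpha\,w(K)$, so $K$ is long. Otherwise $U$ contains $A$, by Lemma~\ref{split}. At most one $t$-component of $T$ contains $A$.
\end{proof}

Put $y(t)=w(T^*_t)/t$. A round with value $t$ is \emph{light} if $y(t)\leq q$, and \emph{heavy} otherwise. Let $n_i$ be the number of edges of $T^*$ with length in $(2^{i-1},2^i]$, and let $r$ be the number of indices $i$ with $n_i>0$. One edge from each of these $r$ classes will pay for the light rounds, and the other edges will pay for the heavy rounds.

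\begin{claim}\label{light}
The light rounds produce at most $r$ groups.
\end{claim}
\begin{proof}
Consider a light round with value $t$, and let $\tau\geq t$ satisfy $T^*_\tau=T^*_t$. Then $w(T^*_\tau)\leq qt\leq q\tau$, so no $\tau$-component is long. By Claim~\ref{cover}, the nonempty set $X(\tau)$ is covered by one $\tau$-component, whose length is at most $qt$. In particular, $T^*_t$ has an edge. Lemma~\ref{tree}(i) and (E2) give $f(X(\tau))\leq6\alpha qt=\beta t$.

Thus the round executes Step~2 and produces one group, which absorbs $X(\tau)$ for every such $\tau$. Every later round therefore has a value $t'$ with $T^*_{t'}\neq T^*_t$. So different light rounds correspond to different nonempty edge sets among the forests $T^*_{2^j}$, and there are exactly $r$ such sets.
\end{proof}

\begin{claim}\label{heavy}
The heavy rounds produce at most $k-1-r$ groups.
\end{claim}
\begin{proof}
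Consider a heavy round with value $t=2^j$, and write $y=y(t)>q$. By Claim~\ref{cover}, $X(t)$ is covered by at most $1+y/q\leq2y/q$ components. Apply Lemma~\ref{tree}(ii) to each of them with $\lambda=qt$. This covers $X(t)$ by at most $2y/q+2y/q$ sets of extent at most $6\alpha qt=\beta t$. Hence the round produces at most $4ay/q$ groups. This also holds if it executes Step~2, since $4ay/q>1$.

Define $z_j=\sum_{i\leq j}\max\{n_i-1,0\}\,2^{i-j}$. Exchanging the order of summation gives $\sum_{j\in\mathbb{Z}}z_j=2(k-1-r)$. Moreover, $y\leq\sum_{i\leq j}n_i2^{i-j}\leq2+z_j$. Since $y>q=8a+2$,
$$z_j\geq y-2\geq\Bigl(1-\frac2q\Bigr)y=\frac{8ay}{q}.$$
So the round produces at most $z_j/2$ groups. Different rounds have different indices $j$, and the claim follows by summation.
\end{proof}

Adding the last two bounds, we obtain:

\begin{lemma}\label{sweep}
For a reachable block $A$, \textbf{Sweep} computes in polynomial time a grouping of $P_A$ with cost at most $4b\beta$. If $A$ is split, it has at most $k-1$ groups.
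\end{lemma}

\subsection{The packing routines}\label{sec:packing}

\begin{lemma}\label{packing}
The diameter has a $(1,4)$-packing routine, and $\mst$ has a $(2,10)$-packing routine. If an extent measure $f$ has an $(a,b)$-packing routine, then $f+\omega$ has an $(a+1,2b+2)$-packing routine for any nonnegative loads $\omega$.
\end{lemma}
\begin{proof}
Let $X$ be the union of the given blocks, let $N$ be as in the definition, and choose a representative point in each block.

For the diameter, select a maximal set of representatives with pairwise distances greater than $L$. It has at most $N$ elements. Assign every block to a selected point within distance $L$ of its representative. Each group lies in a ball of radius $2L$.

For $\mst$, run Kruskal's algorithm on $X$ in the fixed order, using only pairs at distance at most $L$. Call the resulting forest $F$. By (E1) and (E2), $X$ can be partitioned into at most $N$ sets, each with diameter at most $L$ and with a spanning tree of length at most $2L$. Each set lies in one component of $F$, so $F$ has at most $N$ components. Adding fewer than $N$ edges of length at most $L$ to these trees gives a forest with the same components as $F$. Hence $w(F)\leq3NL$.

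The forest $F$ contains the subtree of $T$ spanned by each given block $B$. Indeed, the edges of this subtree have length at most $\mst(B)\leq L$, and they precede all pairs leaving $B$. Now walk around a component $K$ of $F$, and number its blocks $B_1,B_2,\dots$ in the order in which their representatives are first visited. Let $\ell_i$ be the length walked up to the representative of $B_i$, plus $\sum_{j\leq i}\mst(B_j)$. Then $\ell_i\leq3w(K)$, and
$$\mst(B_i\cup\dots\cup B_j)\leq\mst(B_i)+\ell_j-\ell_i\qquad(i\leq j).$$
Grouping by $\lfloor\ell_i/(9L)\rfloor$ gives at most $1+w(K)/(3L)$ groups of extent at most $10L$. The total over all components is at most $2N$.

For $f+\omega$, a cover by $N$ sets with $f+\omega\leq L$ is also a cover for $f$, and it shows that $\omega(X)\leq NL$. The routine for $f$ therefore returns at most $aN$ groups. In each of them, order the blocks, let $\ell_i$ be the total load of the first $i$ blocks, and subdivide by $\lfloor\ell_i/L\rfloor$. This adds at most $\omega(X)/L\leq N$ groups. Each final group has load at most $2L$, and its $f$-value is at most $2bL$ by (E2).
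\end{proof}

\subsection{Guarantee and complexity of the algorithm}

\begin{theorem}\label{main-theorem}
Let $f$ be an extent measure with an $(a,b)$-packing routine. For every finite metric space and every $2\leq k\leq n$, one can compute in polynomial time a clustering $\mathcal{C}$ with exactly $k$ clusters such that
$$\Phi_f(\mathcal{C})\leq12\,(8a+2)\max\{4b,2^{20}\}\cdot\OPT=O(ab)\cdot\OPT.$$
If $\OPT<1$, then $\mathcal{C}$ is optimal.
\end{theorem}
\begin{proof}
Compute the clustering $\mathcal{C}_0$ of Lemma~\ref{small}. Then try $\alpha=1,2,4,\dots$, up to the first value that is at least $\Phi_f(\mathcal{C}_0)$. For each $\alpha$, compute $\mathcal{D}_0$ and proceed as follows.
\begin{itemize}
\item If $|P(\mathcal{D}_0)|<k$, apply \textbf{Sweep} to every reachable piece $A$ of $P(\mathcal{D}_0)$. All of them have $|P_A|\geq k$.
\item Otherwise, compute $P,A_1,A_2$ as in Theorem~\ref{dichotomy}(ii). Apply \textbf{Halve} to $A_1$ and $A_2$, and leave every other piece of $P$ in a group of its own.
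\end{itemize}
Whenever a grouping has at most $k$ groups, turn it into a $k$-clustering by Lemma~\ref{refine}. Return the best clustering found, including $\mathcal{C}_0$.

The number of values of $\alpha$ is polynomial in the input size. Each requires at most $n$ calls to \textbf{Sweep} or two calls to \textbf{Halve}, so the running time is polynomial.

If $\OPT<1$, then $\mathcal{C}_0$ is optimal. Otherwise some value tried satisfies $\OPT\leq\alpha<2\,\OPT$, and we consider this value. In the first case, Theorem~\ref{dichotomy}(i) and Lemma~\ref{sweep} show that one of the calls produces fewer than $k$ groups, at cost at most $4b\beta$. In the second case, Lemma~\ref{halve} shows that the cost is at most $2^{20}\beta$ and that the number of groups is at most
$$|P|-\frac{W(A_1)-1}{2}-\frac{W(A_2)-1}{2}<k.$$
The last inequality is the average of the two strict inequalities in Theorem~\ref{dichotomy}(ii). Since $\beta<12(8a+2)\OPT$, the bound follows.
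\end{proof}

\begin{corollary}\label{main-corollary}
Problem~\eqref{problem} has a deterministic polynomial-time constant-factor approximation in arbitrary metric spaces when $f(C)$ is the diameter of $C$, its radius, the length of its minimum spanning tree, or the length of a shortest tour through it. The same holds when arbitrary nonnegative loads $\omega(C)$ are added to $f(C)$.
\end{corollary}
\begin{proof}
For $\diam$ and $\mst$, with or without loads, combine Theorem~\ref{main-theorem} and Lemma~\ref{packing}. The radius lies between $\diam/2$ and $\diam$, and the tour length lies between $\mst$ and $2\mst$. So the same clusterings serve for these measures at the loss of a factor $2$.
\end{proof}

\section{Hardness of approximation}

Some constant loss is unavoidable in Corollary~\ref{main-corollary}. The following observation uses the two-distance construction of \cite{WC}.

\begin{lemma}
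Unless $\mathrm{P}=\mathrm{NP}$, Problem~\eqref{problem} has no polynomial-time approximation with a factor below $2$ for $\diam$, or below $3/2$ for $\mst$.
\end{lemma}
\begin{proof}
Given a connected graph, put adjacent vertices at distance $1$ and other pairs at distance $2$. Every cluster has separation $1$. For $\diam$, the optimum is at most $1$ if the vertices can be partitioned into $k$ cliques, and it is $2$ otherwise. For $\mst$ and $n=3k$, the optimum is $2$ if the vertices can be covered by $k$ disjoint paths on three vertices, and it is at least $3$ otherwise. Both problems are NP-hard \cite{GJ,KH}, and a polynomial algorithm for connected graphs would solve either of them component by component.
\end{proof}

We now turn to the variance. For a set $C$ in Euclidean space with centroid $\bar x$, let
$$\sigma(C)^2=\frac1{|C|}\sum_{x\in C}\|x-\bar x\|^2=\frac1{|C|^2}\sum_{\{x,x'\}\subseteq C}\|x-x'\|^2.$$
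We take $f=\sigma$, so that the ratio does not depend on the unit of length. Equivalently, we compare the variance with the squared separation. Note that
\begin{equation}\label{sigma}
\diam(C)/\sqrt{2|C|}\leq\sigma(C)\leq\diam(C).
\end{equation}

\begin{theorem}\label{variance}
For $f=\sigma$, Problem~\eqref{problem} has a polynomial-time $O(\sqrt n)$-approximation. For every fixed $\varepsilon>0$, it is NP-hard to approximate within $n^{1/6-\varepsilon}$, even for distinct points of $\mathbb{R}^3$ with rational coordinates.
\end{theorem}
\begin{proof}
The first statement follows from \eqref{sigma} and Corollary~\ref{main-corollary}, applied to a rational metric within a factor $2$ of the Euclidean one. For the second we reduce from Vertex Cover \cite{GJ}. Let $H$ be a graph with $\nu$ vertices, $m\geq1$ edges and no isolated vertex, and let $\kappa\leq\nu$. Put
$$N=10(\nu+m),\qquad g=N^c,\qquad k=2+2m+\nu+\kappa,$$
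where $c\geq10$ is a fixed integer.

\medskip\noindent\emph{The point set.} A \emph{blob} is a sequence of points on the first coordinate axis with spacing $\eta=g^{-10}$. It is either an \emph{anchor}, with $g^6$ points, or a \emph{bead}, with $g^4$ points. The blobs are arranged in $\nu+m+2$ \emph{sites}:
\begin{itemize}
\item two root sites, containing one anchor each, $Z$ and $Z'$;
\item a site for each edge $e=uv$, containing two anchors $Y_{e,u},Y_{e,v}$ and two beads;
\item a site for each vertex $v$, containing two anchors and a bead $Q_{e,v}$ for each edge $e$ at $v$.
\end{itemize}
The $j$th blob of the $i$th site starts at abscissa $2ig^2+2jg$. We join the following pairs of blobs by \emph{wires}: $Z$ and $Z'$; $Z$ and each bead of each edge site; and each $Y_{e,v}$ and $Q_{e,v}$. There are fewer than $N$ blobs and fewer than $N$ wires. If the ends of the $l$th wire start at abscissae $x<x'$, the wire consists of the points $(\xi,s,sl/N)$ with integers $\xi,s$ such that
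$$\xi\in\{x,x'\}\text{ and }1\leq s\leq g^2,\qquad\text{or}\qquad x\leq\xi\leq x'\text{ and }s=g^2.$$
Let $V$ be the union of the blobs and wires. It has the following properties.
\begin{enumerate}[(P1)]
\item The wires have at most $N^2g^2\leq g^4$ points in total, $n\leq Ng^6$, and $\diam(V)\leq Ng^2$.
\item Distinct blobs are at distance at least $g$, and at least $g^2$ if they are in different sites. Each site has diameter at most $Ng$.
\item A wire connects its two ends by steps shorter than $2$. It is at distance at least $1$ from its ends, and at least $g$ from the other blobs. Two wires without a common end are at distance at least $g$.
\item Every nonempty proper subset of $V$ has separation at most $2g$.
\end{enumerate}
To check the last assertion of (P3), note that points with $s<g^2$ on the two wires differ in abscissa by at least $2g$. A point with $s=g^2$ is at distance at least $g^2/(2N)\geq g$ from the plane of any other wire. Property (P4) holds because consecutive blobs of a site are within distance $2g$ and the wires connect all sites.

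\medskip\noindent\emph{If $H$ has a vertex cover of size at most $\kappa$, then $\OPT\leq2N^2$.} Take a cover $S$ with $|S|=\kappa$. Give every anchor its own cluster, except that the two anchors of a vertex outside $S$ share one. This makes $k$ clusters. The wires at $Z$ join $Z$, and the wire at each $Y_{e,v}$ joins $Y_{e,v}$. For each edge $e$, name its ends $u,v$ so that $v\in S$. The two beads in the site of $e$ join $Y_{e,v}$, the bead $Q_{e,v}$ joins the first anchor of $v$, and the bead $Q_{e,u}$ joins $Y_{e,u}$.

We bound each variance by the mean squared distance to a point of an anchor in the cluster. The cluster of $Y_{e,u}$ has separation at least $g$ by (P2) and (P3), and variance at most $1+2g^4(Ng^2)^2/g^6\leq3N^2g^2$. A cluster with two anchors has separation at least $g$ and variance at most $N^2g^2$. Every other cluster consists of one anchor, beads from the same site, and wires. Its separation is at least $1$, and its variance is at most
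$$1+\frac{Ng^4(Ng)^2+N^2g^2(Ng^2)^2}{g^6}\leq3N^4.$$
In all cases the ratio is at most $2N^2$.

\medskip\noindent\emph{If $\OPT<g/(2N)$, then $H$ has a vertex cover of size at most $\kappa$.} Consider an optimal clustering. We first show that it divides no blob. Otherwise, as $k\leq N$, some cluster $C$ contains at least $g^3$ points of a blob but not all of them, and $\sep(C)\leq\eta$. If $C$ lies inside the blob, then \eqref{sigma} gives $\sigma(C)\geq\eta(|C|-1)/\sqrt{2|C|}\geq\eta g$. If it does not, then $\diam(C)\geq1$ and $\sigma(C)\geq1/\sqrt{2n}\geq\eta g$. Both cases contradict the bound on $\OPT$.

Let $R$ be a largest blob of a cluster $C$. By (P1), $|C|\leq N|R|$. Hence every other blob $R'$ of $C$ satisfies
\begin{equation}\label{blobs}
\sigma(C)\geq\frac{d(R,R')}{N}\sqrt{\frac{|R'|}{|R|}}.
\end{equation}
By (P2), (P4) and \eqref{blobs}, all the largest blobs of $C$ lie in one site, which we call the \emph{home} of $C$. Every site contains an anchor, so it is home to at least one cluster.

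Call a cluster \emph{tight} if it contains a blob and has separation at most $2$. Such a cluster has $\sigma<g/N$. By (P2) and \eqref{blobs}, it has only one largest blob, and all its blobs lie in its home. In particular, an edge site or vertex site that is home to a tight cluster is home to at least two clusters, because the tight cluster misses one of its anchors.

By (P3), if the ends of a wire lie in different clusters, then both clusters are tight. This has two consequences. First, the cluster of $Z$ is tight, since it cannot contain $Z'$. Second, if an anchor lies in a tight cluster, then every bead wired to it lies in another tight cluster, whose home is the site of that bead. Thus both beads of every edge site lie in tight clusters, and every edge site is home to at least two clusters.

Let $S$ be the set of vertices whose sites are home to at least two clusters. Let $E'$ be the set of edges whose sites are home to at least three. Counting clusters gives $2+2m+|E'|+\nu+|S|\leq k$, that is, $|S|+|E'|\leq\kappa$.

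Let $e\notin E'$. If neither anchor of $e$ were in a tight cluster, its two beads would lie in tight clusters without anchors. These clusters would be distinct, since each has only one largest blob, and the site would be home to at least three clusters. So some $Y_{e,v}$ lies in a tight cluster. Then $Q_{e,v}$ does too, and $v\in S$. Therefore $S$, together with one end of each edge of $E'$, is a vertex cover of size at most $\kappa$.

\medskip
The construction takes polynomial time. The two bounds on $\OPT$ differ by a factor $g/(4N^3)>N^{c-4}$, while $n\leq N^{6c+1}$. This factor exceeds $n^{1/6-\varepsilon}$ when $c$ is large enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABS} P.~Awasthi, A.~Blum, and O.~Sheffet. Center-based clustering under perturbation stability. \emph{Information Processing Letters}, 112:49--54, 2012.

\bibitem{BBV} M.-F.~Balcan, A.~Blum, and S.~Vempala. A discriminative framework for clustering via similarity functions. In \emph{Proc. STOC}, 2008.

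\bibitem{BLS} N.~Bansal, Z.~Liu, and A.~Sankar. Bin-packing with fragile objects and frequency allocation in cellular networks. \emph{Wireless Networks}, 15:821--830, 2009.

\bibitem{CK} P.~B.~Callahan and S.~R.~Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{Journal of the ACM}, 42:67--90, 1995.

\bibitem{CDK} L.~E.~Caraballo, J.-M.~D\'iaz-B\'a\~nez, and N.~Kroher. A polynomial algorithm for balanced clustering via graph partitioning. arXiv:1801.03347, 2018.

\bibitem{DB} D.~L.~Davies and D.~W.~Bouldin. A cluster separation measure. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 1:224--227, 1979.

\bibitem{Dunn} J.~C.~Dunn. A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. \emph{Journal of Cybernetics}, 3(3):32--57, 1973.

\bibitem{Even} G.~Even, N.~Garg, J.~K\"onemann, R.~Ravi, and A.~Sinha. Min-max tree covers of graphs. \emph{Operations Research Letters}, 32:309--315, 2004.

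\bibitem{FHK} G.~N.~Frederickson, M.~S.~Hecht, and C.~E.~Kim. Approximation algorithms for some routing problems. \emph{SIAM Journal on Computing}, 7:178--193, 1978.

\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Gon} T.~F.~Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{HR} S.~Har-Peled and J.~Rogge. On clusters that are separated but large. arXiv:2106.05363, 2021.

\bibitem{HS} D.~S.~Hochbaum and D.~B.~Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM}, 33:533--550, 1986.

\bibitem{KH} D.~G.~Kirkpatrick and P.~Hell. On the complexity of general graph factor problems. \emph{SIAM Journal on Computing}, 12:601--609, 1983.

\bibitem{Ple} J.~Plesn\'ik. A heuristic for the $p$-center problem in graphs. \emph{Discrete Applied Mathematics}, 17:263--268, 1987.

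\bibitem{WC} J.~Wang and J.~Chen. Clustering to maximize the ratio of split to diameter. In \emph{Proc. ICML}, 2012. arXiv:1206.4605.

\end{thebibliography}

\end{document}
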